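# Improving the unbiased estimator of a Wishart noncentrality matrix under all quadratic losses at once. A sharp threshold for unit scale matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S\sim W_m(n,I_m,M'M)$, where $n$ is any positive integer. We compare symmetric estimators of $M'M$ by the Löwner ordering of their full mean squared error matrices. The unbiased estimator $S-nI_m$ can be improved in this ordering if and only if $n\ge m$. For $n\ge m$ an explicit estimator is strictly better for every nonzero linear function of $M'M$, at every $M$. For $n<m$ an estimator that is nowhere worse than $S-nI_m$ equals it almost everywhere. For $n\ge m+4$ we also find all $c$ for which $S-nI_m+cS^{-1}$ is nowhere worse.

*MSC:* 62H12, 62C15, 15A45

*Keywords:* Noncentrality matrix, mean squared error matrix, Löwner ordering, strong domination, singular Wishart distribution

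## 1 Introduction

Let $X=M+Z$ be an $n\times m$ matrix, the elements of $Z$ being independent and standard normal. Then $S:=X'X\sim W_m(n,I_m,\Delta)$ with $\Delta:=M'M$, and $T:=S-nI_m$ is unbiased for $\Delta$.

Leung (1994) improved on $T$ by $T_\alpha:=T+\alpha(\operatorname{tr}S)^{-1}I_m$ under the loss $\operatorname{tr}(\Delta^{-1}R-I_m)^2$. Neudecker (2004) passed to the matrix loss $(R-\Delta)\Delta^{-2}(R-\Delta)$. He obtained Löwner domination for $0<\alpha\le4(n-4)$, up to a term $o(n^{-1})$. Earlier results, for scalar losses, are due to Perlman & Rasmussen (1975), Saxena & Alam (1982), Chow (1987) and Leung & Muirhead (1987).

We ask how far this passage from scalar to matrix losses can be taken. Its end point is the loss $\operatorname{vec}(R-\Delta)\operatorname{vec}(R-\Delta)'$. An estimator $R$ will be any measurable function of $X$ whose values are symmetric matrices. For symmetric $A$ put

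$$\Gamma(A,M):=E\{\operatorname{tr}A(R-\Delta)\}^2-E\{\operatorname{tr}A(T-\Delta)\}^2 .$$

We call $R$ *nowhere worse* than $T$ if $\Gamma(A,M)\le0$ for all $A$ and $M$. This is the Löwner ordering of the mean squared error matrices. If moreover $\Gamma<0$ somewhere, $R$ *strongly dominates* $T$. Such an estimator is at least as good as $T$ under every nonnegative quadratic loss, even one whose weights depend on $\Delta$. The losses of Leung and Neudecker are both covered.

For a normal mean, Stein's effect does not survive this requirement; see Brown (1975) and De Luca & Magnus (2021). Matsuda & Strawderman (2022) obtain Löwner domination in estimating $M$, but for the coarser loss $(\hat M-M)'(\hat M-M)$. We know of no earlier result on strong domination of $T$ when $m\ge2$.

We shall prove that **$T$ can be strongly dominated if and only if $n\ge m$.**

An identity for $\Gamma$ comes first. It shows that $T_\alpha$ does not strongly dominate $T$ when $m\ge2$. A moment inequality for $S^{-1}$ and two dominating estimators follow. The main result is the impossibility theorem for $n<m$, which puts no condition of smoothness or equivariance on the estimator. Three lemmas needed for it are proved in the appendices.

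## 2 An identity for the difference in risk

We write $\langle B,C\rangle:=\operatorname{tr}B'C$ and $|B|^2:=\langle B,B\rangle$. The spectral norm is $\|B\|$, the $e_i$ are unit vectors, and $\partial$ is the gradient with respect to a matrix argument. Inequalities between symmetric matrices are in the Löwner sense. For functions of $M$ put

$$\Lambda_A:=\sum_{i,j,l}A_{jl}\frac{\partial^2}{\partial M_{ij}\partial M_{il}},\qquad L_A:=\Lambda_A+2\langle MA,\partial\rangle .$$

The operator $\Lambda_A$ acts in the same way on functions of $X$.

We use Stein's (1981) lemma $EZ_{ij}f=E\,\partial f/\partial X_{ij}$. It holds when $f$ is absolutely continuous along almost all coordinate lines and the derivative is integrable.

**Theorem 1** *Let $Eg(X)^2<\infty$ for all $M$. Then*

$$E\,g\operatorname{tr}A(T-\Delta)=L_A\,Eg .\tag{1}$$

*If $g$ is absolutely continuous along almost all coordinate lines and $(1+|X|)|\partial g|$ is integrable, this equals*

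$$E\langle(X+M)A,\partial g\rangle .\tag{2}$$

*If $g$ is smooth with bounded first and second derivatives, it also equals*

$$E\{2\langle XA,\partial g\rangle-\Lambda_Ag\}.\tag{3}$$

*Proof.* Let $p$ be the density of $X$, regarded as a function of $M$. Then

$$L_Ap=\{\operatorname{tr}A(Z'Z-nI_m)+2\langle MA,Z\rangle\}\,p=\{\operatorname{tr}A(T-\Delta)\}\,p ,$$

and (1) follows by differentiation under the integral. Further $\operatorname{tr}A(T-\Delta)=\langle Z,(X+M)A\rangle-n\operatorname{tr}A$, so Stein's lemma gives (2). Writing $X+M=2X-Z$ and using the lemma again gives (3). □

For $R=T+G$ with $G$ square integrable, put $h(M):=EG$, $g_A:=\operatorname{tr}AG$ and $h_A:=\operatorname{tr}Ah$. Then

$$\Gamma(A,M)=2E\,g_A\operatorname{tr}A(T-\Delta)+Eg_A^2=2L_Ah_A+Eg_A^2 .\tag{4}$$

**Notes:**

1. Consider $T_\alpha$, with $mn>4$. The trace of $S$ is a chi-squared variable with $J$ degrees of freedom, where $(J-mn)/2$ is Poisson with mean $\frac12\operatorname{tr}\Delta$. Regard $\varphi:=E(\operatorname{tr}S)^{-1}=E(J-2)^{-1}$ as a function of $\operatorname{tr}\Delta$. Its derivatives satisfy
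$$\dot\varphi=-E\frac1{J(J-2)},\qquad \dot\varphi+\ddot\varphi=-\frac12E\Big\{\frac1{J(J-2)}+\frac1{J(J+2)}\Big\}<0 .$$
Also $E(\operatorname{tr}S)^{-2}=E\{(J-2)(J-4)\}^{-1}\le-mn\dot\varphi/(mn-4)$. By (1), $E(\operatorname{tr}S)^{-1}(T-\Delta)=2n\dot\varphi I_m+4(\dot\varphi+\ddot\varphi)\Delta$. For nonsingular $\Delta$ the risk difference under Neudecker's loss is therefore $\Delta^{-2}C$, where
$$C:=\{4n\alpha\dot\varphi+\alpha^2E(\operatorname{tr}S)^{-2}\}I_m+8\alpha(\dot\varphi+\ddot\varphi)\Delta .$$
It is negative definite for $0<\alpha\le4(n-4/m)$. Thus his theorem holds without an error term.

2. That conclusion depends on the weight $\Delta^{-2}$ commuting with $\Delta$. For $T_\alpha$ we have $\Gamma(A,M)=(\operatorname{tr}A)(\operatorname{tr}AC)$. If $\alpha\ne0$ and $\Delta$ is not a multiple of $I_m$, the two factors are independent linear forms, and $\Gamma$ takes positive values.

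## 3 A Löwner inequality for the inverse of $S$

**Lemma 2** *Let $k:=n-m\ge4$ and $W:=S^{-1}$. Then $P:=E(M'XW\mid S)$ is symmetric and positive semidefinite, and*

$$E(\operatorname{tr}W)W\le\gamma\,EW,\qquad\gamma:=\frac{m(k-2)+2}{k(k-3)},$$

*with equality at $M=O$.*

*Proof.* Write $X=US^{1/2}$ and $B:=MS^{1/2}$. Given $S$, the matrix $U$ has density proportional to $\exp\langle B,U\rangle$ on the set $U'U=I_m$, and $P=S^{-1/2}B'E(U\mid S)S^{-1/2}$. To study $B'E(U\mid S)$ we may take $B$ diagonal, by the singular value decomposition. Sign changes of rows and columns show that $E(U\mid S)$ is then diagonal. The logarithm of the normalizing constant is convex and even in each $B_{ii}$, so $B_{ii}E(U_{ii}\mid S)\ge0$. This proves the first assertion.

For the second we may assume that $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_m)$ and, by continuity, that all $\delta_i>0$. Both sides of the inequality are then diagonal, again by sign changes.

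The divergence of $XWe_l$ with respect to column $j$ of $X$ is $(k-1)W_{jl}$. The gradient of $W_{pq}$ with respect to that column is $-XW(e_pW_{jq}+e_qW_{jp})$. Stein's lemma for the vector $XWe_lW_{pq}$ gives

$$E(I_m-P)_{jl}W_{pq}=E\{(k-1)W_{jl}W_{pq}-W_{lp}W_{jq}-W_{lq}W_{jp}\}.\tag{5}$$

The lemma applies because almost all coordinate lines avoid the matrices of deficient rank, and the derivatives are $O\{(\operatorname{tr}W)^2\}$, which is integrable for $k\ge4$.

Put $w_i:=EW_{ii}$, $u_{ij}:=EW_{ii}W_{jj}$ and $v_{ij}:=EW_{ij}^2$. By (5),

$$(k-1)u_{ij}-2v_{ij}=w_i-EP_{jj}W_{ii},\qquad (k-2)v_{ij}-u_{ij}=-EP_{ij}W_{ij},$$

the second equation for $i\ne j$. Hence $(k-3)u_{ii}\le w_i$, and for $i\neq j$

$$k(k-3)u_{ij}=(k-2)w_i-(k-4)EP_{jj}W_{ii}-2r_{ij},\qquad r_{ij}:=E(P_{jj}W_{ii}+P_{ij}W_{ij}).$$

We claim that $r_{ij}\ge0$. Add $s$ times column $j$ of $M$ to column $i$. The derivative of $EW_{ij}$ at $s=0$ is $-r_{ij}$. The derivative of $\Delta$ is $\delta_jA$, where $A:=e_ie_j'+e_je_i'$. Since $EW_{ij}$ is a smooth function of $\Delta$, we get $r_{ij}/\delta_j=r_{ji}/\delta_i$. But $r_{ij}+r_{ji}=E\operatorname{tr}APAW\ge0$, and the claim follows. Therefore

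$$\sum_ju_{ij}\le\Big\{\frac1{k-3}+\frac{(m-1)(k-2)}{k(k-3)}\Big\}w_i=\gamma w_i .$$

At $M=O$ we have $P=O$, and (5) gives equality. □

**Note:** For $M=O$, formula (5) is an instance of the Wishart identity; see Haff (1981).

## 4 Strong domination when $n\ge m$

**Theorem 3** *Let $n\ge m+4$. Then $T+cS^{-1}$ is nowhere worse than $T$ if and only if*

$$0\le c\le\frac{4(n-m)(n-m-3)}{m(n-m-2)+2}.$$

*In the interior of this interval, $\Gamma(A,M)<0$ for all $M$ and all $A\ne O$.*

*Proof.* With $W=S^{-1}$ we have $\partial\operatorname{tr}AW=-2XWAW$. By (2) and (4),

$$\Gamma(A,M)=-4cE\operatorname{tr}A^2W-4cE\operatorname{tr}APAW+c^2E(\operatorname{tr}AW)^2 .$$

Now $(\operatorname{tr}AW)^2\le(\operatorname{tr}W)\operatorname{tr}A^2W$. For $c\ge0$, Lemma 2 therefore yields $\Gamma\le c(c\gamma-4)E\operatorname{tr}A^2W$. At $M=O$, $A=I_m$ this is an equality for every real $c$. The stated upper limit is $4/\gamma$. □

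For $m=1$ we recover the classical interval $[0,4(n-4)]$. For $m\le n<m+4$ the matrix $S^{-1}$ is not square integrable, so we regularize it.

**Theorem 4** *Let $n\ge m$ and $0<c<4n/m$. There is an $a_0=a_0(n,m,c)$ such that, for $a\ge a_0$, the estimator*

$$T+c(S+aI_m)^{-1}$$

*has $\Gamma(A,M)<0$ for all $M$ and all $A\ne O$. One may take $c=1$ and $a=10^4mn$.*

*Proof.* Now put $W:=(S+aI_m)^{-1}$, $V:=(XX'+aI_n)^{-1}$ and $K:=SW=X'VX$. The matrices $K$ and $W$ commute, and $O\le K\le I_m$. Further

$$n-\operatorname{tr}K=a\operatorname{tr}V,\qquad\operatorname{tr}V=\operatorname{tr}W+\frac{n-m}a\ge\frac nm\operatorname{tr}W .\tag{6}$$

The last inequality is where $n\ge m$ is needed.

Let $g:=\operatorname{tr}AW$. Then $\langle XA,\partial g\rangle=-2\operatorname{tr}AKAW$. When $X$ is replaced by $X+Y$, the second-order term of $W$ is

$$-WY'YW+W(Y'X+X'Y)W(Y'X+X'Y)W .$$

To obtain $\frac12\Lambda_AW$ we replace $Y_{ij}Y_{il}$ by $A_{jl}$, and products from different rows by zero. The result is $W\{(\operatorname{tr}K-n)A+(\operatorname{tr}AW)S+AK+KA\}W$. Put

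$$p:=\operatorname{tr}AKAW,\qquad q:=(\operatorname{tr}V)\operatorname{tr}A^2W .$$

By (3), (4) and (6),

$$\Gamma/c=E\{-8p+4a(\operatorname{tr}V)\operatorname{tr}AWAW-4(\operatorname{tr}AW)\operatorname{tr}AKW-8\operatorname{tr}AWAKW+c(\operatorname{tr}AW)^2\}.$$

Here $a\operatorname{tr}AWAW\le\operatorname{tr}A^2W$ and $\operatorname{tr}AWAKW\ge0$. The Cauchy–Schwarz inequality and (6) give

$$(\operatorname{tr}AW)^2\le\frac mn\,q,\qquad(\operatorname{tr}AKW)^2\le p\operatorname{tr}KW\le\varepsilon^2p,\qquad\varepsilon:=\sqrt{m/a}.$$

Hence

$$\Gamma/c\le-(8-2\varepsilon)Ep+(4+cm/n+2\varepsilon)Eq .$$

Let $W_0,V_0,q_0$ be the values of $W,V,q$ at $X=M$, and put $\rho:=1+|Z|/\sqrt a$. The triangle inequality for $(|Xv|^2+a|v|^2)^{1/2}$ gives $\rho^{-2}W_0\le W\le\rho^2W_0$. The same bounds hold for $V$. Thus $Eq\le q_0E\rho^4$, and

$$Ep\ge E\rho^{-4}\operatorname{tr}V_0XAW_0AX'\ge\theta q_0,\qquad\theta:=\frac{E\rho^{-4}|Z|^2}{mn}.$$

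For the last step expand $X=M+Z$. The term free of $Z$ is nonnegative. By spherical symmetry the linear term has mean zero and the quadratic term has mean $\theta q_0$. For large $a$ we conclude that

$$\Gamma/c\le\{-(8-2\varepsilon)\theta+(4+cm/n+2\varepsilon)E\rho^4\}\,q_0 .$$

The factor in braces does not depend on $A$ or $M$. It tends to $cm/n-4<0$ as $a\to\infty$, and $q_0>0$ for $A\neq O$.

For $c=1$ and $a=10^4mn$, use $E|Z|^4\le3m^2n^2$ and $\rho^{-4}\ge1-4|Z|/\sqrt a$. They give $\theta\ge0.9$ and $E\rho^4\le1.06$. As $\varepsilon\le0.01$, the factor is negative. □

**Note:** The corrections are multiples of the gradients of $\log\det S$ and $\log\det(S+aI_m)$. Powers of the same determinants serve as priors for $M$ in Matsuda & Strawderman (2022).

## 5 The impossibility of strong domination when $n<m$

We come to the main result.

**Theorem 5** *Let $n<m$. If $R$ is nowhere worse than $T$, then $R=T$ almost everywhere.*

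As in Hodges & Lehmann (1951), we treat the risk inequality as a differential inequality for the bias. We study the exponential rate at which the bias decays. The construction of this rate comes from large deviation theory (Dembo & Zeitouni 1998, Section 4.1), and the use of test functions on it follows Evans & Ishii (1985). The rate will turn out to be positive, with slopes 0 and 1 only. A Gaussian expectation cannot fall off with slope 1.

*Proof.*

*Step 1: reductions.* Let $G:=R-T$. The variance of $\operatorname{tr}AT$ is $2n\operatorname{tr}A^2+4\operatorname{tr}A^2\Delta$, so the triangle inequality gives

$$Eg_A^2\le8n\operatorname{tr}A^2+16\operatorname{tr}A^2\Delta .\tag{7}$$

Each derivative of $h$ is the expectation of $G$ times a polynomial in $Z$. Hence $h$ and all its derivatives are $O(1+|M|)$. By (4),

$$2L_Ah_A+h_A^2\le2L_Ah_A+Eg_A^2\le0 .\tag{8}$$

For orthogonal $Q_1,Q_2$ the estimator $T+Q_2G(Q_1XQ_2)Q_2'$ is also nowhere worse than $T$. By convexity so is its average with respect to Haar measure. If that average equals $T$, then averaging the first form of (4) removes the cross term and forces $G=O$ almost everywhere. We may therefore assume that $h(Q_1MQ_2)=Q_2'h(M)Q_2$. By (8) it suffices to show that $h\equiv O$. **We suppose that $h\not\equiv O$.**

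The matrix $h$ is positive semidefinite. To see this, regard $v:=-h_{11}$ as a function of the first column $\mu$ of $M$. By (8), $\nabla^2v+2\mu'\nabla v\ge v^2/2$, where $\nabla^2$ is the Laplacian. With $z$ a standard normal vector, put

$$\psi(t):=Ev\big(e^{2t}\mu+\{(e^{4t}-1)/2\}^{1/2}z\big).$$

This is the semigroup generated by $\nabla^2+2\mu'\nabla$, so Jensen's inequality gives $\dot\psi\ge\psi^2/2$. Since $\psi$ is finite for all $t\ge0$, we must have $\psi(0)\le0$. Thus $h_{11}\ge0$, and $h\ge O$ by equivariance.

Let $\mathcal C:=\{\delta\in\mathbb R^n:\delta_1>\dots>\delta_n>0\}$ and $M(\delta):=(\operatorname{diag}\sqrt\delta,\;O)$, square roots being taken elementwise. By equivariance

$$h(M(\delta))=\operatorname{diag}(h_1,\dots,h_n,h_0,\dots,h_0),$$

with smooth nonnegative functions $h_j(\delta)$. The element $h_0$ is present because $n<m$. By (7), $h_0\le\sqrt{8n}$. Put $b_0:=h_0$ and $b_j:=h_j/\delta_j$ for $1\le j\le n$.

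*Step 2: the rate of decay.* For $\lambda>0$ define a measure on $\mathcal C$ by

$$\nu_\lambda(dx):=(b_0+\dots+b_n)(\lambda x)\,dx .$$

A *ball* will mean an open ball with rational centre and radius whose closure lies in $\mathcal C$. By diagonal selection there is a sequence $\lambda\to\infty$ along which

$$\ell(B):=-\lim\lambda^{-1}\log\nu_\lambda(B)\in[0,\infty]$$

exists for every ball. From now on $\lambda$ runs through this sequence.

Put $U(x):=\sup\{\ell(B):x\in B\}$. The function $U$ is nonnegative and lower semicontinuous. Smaller balls have larger $\ell$, so $\ell(B)\to U(x)$ as $B\ni x$ shrinks to $x$.

*Step 3: the decay cannot be too fast.* We show that for $x,y\in\mathcal C$

$$U(y)\le8U(x)+\tfrac23|\sqrt x-\sqrt y|^2,\qquad U(y)\le\tfrac23\sum_iy_i .\tag{9}$$

Let $f:=\operatorname{tr}h$ and $q(M):=E(\operatorname{tr}G)^2$. Since $h\ge O$ and $h\not\equiv O$, the function $\operatorname{tr}G$ does not vanish almost everywhere. Hence $q>0$ everywhere. By (7) and (8),

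$$f^2\le q=O(1+|M|^2),\qquad q\le-2L_{I}f .$$

The function $\log q(M)+|M|^2/2$ is convex, being the logarithm of a Laplace transform. Apply this to $M_1=\frac14M_2+\frac34M_3$, where $M_3:=(4M_1-M_2)/3$. We get

$$q(M_2)\ge q(M_1)^4\,q(M_3)^{-3}\exp\{-\tfrac23|M_1-M_2|^2\}.\tag{10}$$

Take balls $B_1\ni x$ and $B_2\ni y$ with $\ell(B_1)<\infty$. Let $d$ be the supremum of $|\sqrt\xi-\sqrt\eta|^2$ over $\xi\in B_1$, $\eta\in B_2$. There are points $\xi_\lambda\in B_1$ with $f(M(\lambda\xi_\lambda))\ge\exp\{-\lambda\ell(B_1)-o(\lambda)\}$. By (10), uniformly for $\eta\in B_2$,

$$q(M(\lambda\eta))\ge\exp\{-\lambda[8\ell(B_1)+\tfrac23d]-o(\lambda)\}.$$

Integrate $q\le-2L_If$ against a fixed smooth probability density in $\eta$ with compact support in $B_2$. By Lemma 6 (i) and integration by parts, the right side is $O(\lambda)\nu_\lambda(B_2)$. Hence $\ell(B_2)\le8\ell(B_1)+\frac23d$.

Shrinking the balls gives the first inequality in (9). The second follows in the same way from $M_1=O$. In particular $U$ is finite.

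*Step 4: the possible slopes.* Let $\Phi$ be smooth and let $U-\Phi$ have a local minimum at $x^*\in\mathcal C$. We show that

$$\kappa:=\nabla\Phi(x^*)\in\{0,1\}^n.\tag{11}$$

Replace $\Phi$ by $\Phi-|x-x^*|^2$. Then $x^*$ is the only minimum point in a compact neighbourhood $\mathcal K\subset\mathcal C$. Take a smooth $\chi\ge0$, supported in $\mathcal K$ and equal to 1 near $x^*$. Put $z_\lambda:=\int\chi e^{\lambda\Phi}d\nu_\lambda$.

On $\mathcal K$ the measures $z_\lambda^{-1}e^{\lambda\Phi}\nu_\lambda$ converge to the unit mass at $x^*$. Indeed, let $u^*:=U(x^*)-\Phi(x^*)$ and remove an open neighbourhood of $x^*$ from $\mathcal K$. By lower semicontinuity and compactness, the rest is covered by finitely many balls with $\ell(B)-\sup_B\Phi>u^*+2\epsilon$, for some $\epsilon>0$. A small ball containing $x^*$ has $\ell(B)-\inf_B\Phi<u^*+\epsilon$, and so carries exponentially more mass.

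Along a subsequence the limits

$$\beta_j:=\lim z_\lambda^{-1}\int\chi e^{\lambda\Phi}\,b_j(\lambda x)\,dx,\qquad 0\le j\le n,$$

exist. They are nonnegative and have sum 1.

Fix $t\in\mathbb R^n$. Inequality (8) holds for every $A$ at every point, so at $M(\delta)$ we may use

$$A=\operatorname{diag}(t_1/\delta_1,\dots,t_n/\delta_n,-1,0,\dots,0).$$

Insert $h_j=\delta_jb_j$ in Lemma 6 (ii), and write $D_i:=\partial/\partial\delta_i$. The inequality $L_Ah_A\le0$ becomes

$$\sum_{i=1}^n\{4t_i(D_i+D_i^2)-2D_i\}\Big(\sum_{j=1}^nt_jb_j-b_0\Big)+2\sum_{j=1}^nb_j+\mathcal R\le0 .\tag{12}$$

The remainder $\mathcal R$ is a finite sum of terms $\rho b_j$ and $\rho D_ib_j$ with $0\le j\le n$. Each coefficient $\rho$ is smooth on $\mathcal C$ and homogeneous of degree $-1$ or $-2$.

Put $\delta=\lambda x$, so that $D_i=\lambda^{-1}\partial/\partial x_i$. Multiply (12) by $z_\lambda^{-1}\chi e^{\lambda\Phi}$ and integrate by parts. Each $D_i$ turns into the factor $-\partial\Phi/\partial x_i$. The other terms so produced, and the contribution of $\mathcal R$, are $O(1/\lambda)$. In the limit

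$$\sigma\beta_0+\sum_{j=1}^n(2-\sigma t_j)\beta_j\le0,\qquad\sigma:=\sum_{i=1}^n\{4t_i\kappa_i(1-\kappa_i)-2\kappa_i\}.\tag{13}$$

If some $\kappa_i\notin\{0,1\}$, then $\sigma$ is a nonconstant affine function of $t$. Near one of its zeros we can choose $t$ with $\sigma>0$ and all $\sigma t_j<2$. The left side of (13) is then positive. This contradiction proves (11).

*Step 5: the rate is positive.* Suppose that $U(x^*)=0$ for some $x^*\in\mathcal C$. Step 4 applies with $\Phi=-|x-x^*|^2$ and $\kappa=0$. Then (13) gives $\beta_1=\dots=\beta_n=0$, so $\beta_0=1$.

On the other hand $z_\lambda\ge e^{-o(\lambda)}$. Lemma 7 therefore gives $\beta_0\le C(\beta_1+\dots+\beta_n)=0$. Hence $U>0$ on $\mathcal C$.

*Step 6: conclusion.* By (11) and Lemma 8,

$$U(x)=\min_{I}\Big(c_I+\sum_{i\in I}x_i\Big),$$

where $I$ runs through some family of subsets of $\{1,\dots,n\}$. So $U$ and (9) extend continuously to the closure of $\mathcal C$. The second inequality in (9) gives $U(0)=\min c_I=0$. Near the origin only the sets with $c_I=0$ matter, and by Step 5 none of them is empty.

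Let $j$ be the largest value of $\min I$ among these sets. For small $s>0$ put

$$x:=s(e_1+\dots+e_{j-1}),\qquad y:=x+se_j .$$

One of the sets lies in $\{j,\dots,n\}$, so $U(x)=0$. Each of them meets $\{1,\dots,j\}$, so $U(y)\ge s$. But (9) gives $U(y)\le\frac23s$. This contradiction shows that $h\equiv O$. □

**Notes:**

1. Theorems 4 and 5 together give the threshold announced in the Introduction.

2. For $n<m$ the estimator $T$ always has the eigenvalue $-n$. Under any one positive definite quadratic loss with constant weights, it is therefore improved by projection onto the positive semidefinite cone in the corresponding metric. Theorem 5 shows that no single improvement serves all these losses.

## Appendix 1: a lemma on the operator $L_A$ in terms of eigenvalues

In Appendices 1 and 2, $h$ is as in Step 1. A function $\varphi$ on $\mathcal C$ is regarded as a function of $M$ through the eigenvalues of $MM'$. We write $L_i$ for $L_A$ with $A=e_ie_i'$.

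**Lemma 6** *The following formulae hold at $M(\delta)$, $\delta\in\mathcal C$. All sums run from 1 to $n$.*

*(i) For smooth $\varphi$,*

$$L_i\varphi=4\delta_i(D_i+D_i^2)\varphi+\sum_j\rho_{ij}D_j\varphi\quad(i\le n),\qquad L_i\varphi=2\sum_jD_j\varphi\quad(i>n).$$

*(ii) For constant $A=\operatorname{diag}(\alpha_1,\dots,\alpha_n,-1,0,\dots,0)$,*

$$L_Ah_A=\Big(\sum_i\alpha_iL_i-L_{n+1}\Big)\Big(\sum_j\alpha_jh_j-h_0\Big)+2\sum_j(1+\alpha_j)\frac{h_j-h_0}{\delta_j}+\sum_{i,j,l}\alpha_i\alpha_l\rho_{ijl}h_j .$$

*The functions $\rho_{ij}$ and $\rho_{ijl}$ are smooth on $\mathcal C$ and homogeneous of degrees $0$ and $-1$ respectively. The last sum vanishes when all $\alpha_i$ are equal.*

*Proof.* Near $M(\delta)$ the nonzero eigenvalues $\delta_j$ of $M'M$ are simple. They and their eigenprojections $\Pi_j$ are smooth in $M$, and homogeneous of degrees 2 and 0.

At $M(\delta)$ we have $d\delta_j=2\sqrt{\delta_j}\,dM_{jj}$. The chain rule gives the first formula of (i), with $\rho_{ij}$ the Laplacian of $\delta_j$ with respect to column $i$. If the element $(j,i)$ with $i>n$ is changed from 0 to $s$, the rows remain orthogonal. Only $\delta_j$ changes, to $\delta_j+s^2$. This gives the second formula.

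Let $\Pi_0$ be the projection onto the null space of $M$. By equivariance

$$h_A=h_0\operatorname{tr}A\Pi_0+\sum_jh_j\operatorname{tr}A\Pi_j .$$

The diagonal elements of the projections lie in $[0,1]$ and equal 0 or 1 at $M(\delta)$. Their first derivatives therefore vanish there. Hence $L_Ah_A$ is the first term in (ii) plus

$$h_0\Lambda_A\operatorname{tr}A\Pi_0+\sum_jh_j\Lambda_A\operatorname{tr}A\Pi_j .$$

Changing the element $(j,n+1)$ to $s$ gives $\operatorname{tr}A\Pi_j=(\alpha_j\delta_j-s^2)/(\delta_j+s^2)$. It leaves $\Pi_0+\Pi_j$ and the other projections unchanged. The second derivative at $s=0$ is $-2(1+\alpha_j)/\delta_j$, and it enters $\Lambda_A$ with coefficient $-1$. This yields the second term in (ii).

Changing the first $n$ columns leaves $\Pi_0$ fixed and gives $\operatorname{tr}A\Pi_j=\sum_l\alpha_l(\Pi_j)_{ll}$. This yields the third term. If all $\alpha_l$ are equal, that trace is constant. □

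## Appendix 2: a lemma on the bias in the null space

**Lemma 7** *For every compact $\mathcal K\subset\mathcal C$ there are $C,c>0$ such that, for all $x\in\mathcal K$ and all large $\lambda$,*

$$b_0(\lambda x)\le C\sum_{j=1}^nb_j(\lambda x)+Ce^{-c\lambda}.$$

*Proof.* Put $r^2:=\lambda\min_{\mathcal K}x_n$ and $\alpha:=2/r^2$. Take $A$ as in Lemma 6 (ii), with all $\alpha_i=\alpha$. For an $n\times n$ matrix $N$ let

$$F(N):=-h_A((N,O))=h_0-\alpha\sum_{j=1}^nh_j .$$

Then $F$ is smooth and $F\le\sqrt{8n}$. If $\alpha\delta_1\sum_j\delta_j^{-1}<1$, then $h_j\ge0$ implies

$$\sum_j\frac{h_j-h_0}{\delta_j}\ge-F\sum_j\frac1{\delta_j}.$$

At $N=\operatorname{diag}\sqrt\delta$ we have $2\sum_jD_jF=\langle(N')^{-1},\partial F\rangle$. So (8) and Lemma 6 give

$$\nabla^2F+\langle2N-\alpha^{-1}(N')^{-1},\partial F\rangle+\omega F\ge\frac{F^2}{2\alpha},\qquad\omega:=2(1+\alpha^{-1})|N^{-1}|^2.\tag{14}$$

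By invariance and continuity, (14) holds for all nonsingular $N$ with $\alpha\|N\|^2|N^{-1}|^2<1$.

Let $B_t$ be a matrix of independent Brownian motions. Solve

$$dN_t=\{2N_t-\alpha^{-1}(N_t')^{-1}\}dt+\sqrt2\,dB_t,\qquad N_0=\operatorname{diag}\sqrt{\lambda x},$$

up to the first time $\tau$ at which $\|e^{-2t}N_t-N_0\|=r/2$. For $t\le\tau$ we have $\|N_t^{-1}\|\le2e^{-2t}/r$ and $\|N_t\|=O(re^{2t})$, uniformly in $x\in\mathcal K$. For large $\lambda$, therefore, (14) holds along the path and $\omega(N_t)\le8ne^{-4t}$. Moreover

$$e^{-2t}N_t-N_0=-\frac{r^2}2\int_0^te^{-2u}(N_u')^{-1}du+\sqrt2\int_0^te^{-2u}dB_u .$$

The first term has spectral norm at most $r/4$. Each element of the second is a Brownian motion run for total time at most $\frac12$. Hence

$$\Pr(\tau<\infty)\le2n^2\exp\{-r^2/(16n^2)\}.$$

Put $Y_t:=F(N_{t\wedge\tau})\exp\int_0^{t\wedge\tau}\omega(N_u)\,du$. Then $Y_t\le C_0:=\sqrt{8n}\,e^{2n}$. By Itô's formula and (14), $Y_t-Y_0$ is the sum of a local martingale and an increasing process. The latter is at least $(2\alpha)^{-1}\int_0^{t\wedge\tau}F(N_u)^2du$.

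The local martingale is bounded above. It thus converges almost surely, and its limit has nonnegative mean. Since $Y_t\le C_0$, the increasing process converges too. So $Y_\infty$ exists and $EY_\infty\ge Y_0$.

On $\{\tau=\infty\}$ the function $F(N_t)$ converges and is square integrable in $t$. Its limit is zero, and so $Y_\infty=0$ there. Consequently $F(N_0)\le C_0\Pr(\tau<\infty)$. Since $\alpha h_j=\alpha\lambda x_jb_j$ and $\alpha\lambda x_j$ is bounded on $\mathcal K$, the lemma follows. □

## Appendix 3: a lemma on functions with finitely many slopes

**Lemma 8** *Let $U$ be finite and lower semicontinuous on an open convex subset of $\mathbb R^n$. Let $\mathcal S$ be a finite set such that $\nabla\Phi(x)\in\mathcal S$ whenever $\Phi$ is smooth and $U-\Phi$ has a local minimum at $x$. Then $U$ is the minimum of finitely many affine functions with gradients in $\mathcal S$.*

*Proof.* Suppose that $U$ is not concave. Then there are a segment, with unit direction $e$, and an affine function $\Phi_0$ such that $U-\Phi_0$ is smaller at some interior point of the segment than at both end points. After a small change of $\Phi_0$ we may assume that $e'\nabla\Phi_0\ne e'\kappa$ for all $\kappa\in\mathcal S$.

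Let $d(x)$ be the distance from $x$ to the line containing the segment. Minimize $U-\Phi_0+jd^2$ over a thin closed cylinder whose axis is the segment. As $j\to\infty$ the minimum points approach the axis. By lower semicontinuity they stay away from its end points. For large $j$ they are therefore interior to the cylinder.

At such a point the gradient of $\Phi_0-jd^2$ belongs to $\mathcal S$. Its component along $e$ is $e'\nabla\Phi_0$, a contradiction. So $U$ is concave, and hence continuous.

By Alexandrov's theorem (Evans & Gariepy 1992, Section 6.4), a concave function has a second-order Taylor expansion at almost every point. At such a point a quadratic function touches $U$ locally from below, so $\nabla U\in\mathcal S$. The tangent planes at these points lie above $U$, and two of them with the same gradient coincide. Thus there are finitely many. Their minimum equals $U$ on a dense set, and so everywhere. □
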